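\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sd}{\mathbf}
\newcommand{\Ent}{\mathsf{H}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Order Optimality for Robust, Secure and Private Cache-aided Linear Function Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits a system introduced by Yan and Tuninetti, in which $K$ cache-aided users retrieve linear combinations of $N\geq 2$ files from Maximum Distance Separable coded servers, subject to robust decoding, security against a wiretapper, and demand privacy against colluding users and servers. Their main theorem states that a key superposition scheme is optimal to within a factor that ranges from $1$ to $8$ over six parameter regimes, provided that $N\geq K$ or the memory size $M$ is at least $2$. We give a short, self-contained proof of that theorem. The converse consists of one entropy count, one telescoping sum and an arithmetic series, and it relies on no earlier gap result. Under the same proviso it gives a factor that is at most $K$ and smaller than $4$, which matches or improves all six constants. As a by-product, the same count together with user-side privacy gives a factor smaller than $6.5$ in the remaining regime $N<K$, $1\leq M<2$.
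\end{abstract}

\section{Introduction}\label{sec:intro}

In the coded caching model of Maddah-Ali and Niesen (MAN)~\cite{MAN}, each of $K$ users fills a cache of $M$ files before knowing which of $N$ files it will need, and a server later meets all demands with a single broadcast. The smallest possible load is unknown in general, so a scheme is usually judged by its multiplicative gap from the optimum. This paper concerns the gap for the Robust, Secure and Private Linear Function Retrieval (RSP-LFR) problem of Yan and Tuninetti~\cite{RSP}. Four lines of work are relevant.

\paragraph*{Security and Privacy Keys}
Sengupta, Tandon and Clancy~\cite{STC} hid the library from a wiretapper by encrypting the MAN signals with cached keys, and obtained a gap of $17$ outside a small memory regime. Yan and Tuninetti hid the demands from colluding users by caching random combinations of the files~\cite{Priv}. In~\cite{SP} they showed that a user only needs to store the sum of the two kinds of keys, and that this applies to any Placement Delivery Array (PDA)~\cite{PDA}.

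\paragraph*{Converses without Security}
For the original model, the gap of $12$ in~\cite{MAN} was lowered to $4$ by Ghasemi and Ramamoorthy~\cite{GR}, to $2.315$ by Wang, Saeedi Bidokhti and Wigger~\cite{WBW}, and to $2.00884$ by Yu, Maddah-Ali and Avestimehr~\cite{YMA}. The last two works reveal caches and demanded files one user at a time. Their constants then require a separate optimization, which in~\cite{WBW} is completed numerically.

\paragraph*{Coded Servers}
In~\cite{RSP}, the library is spread over $H$ servers by a Maximum Distance Separable (MDS) code, and any $L$ of the servers must suffice for decoding. The main result, \cite[Theorem~2]{RSP}, bounds the gap when $N\geq K$ or $M\geq2$. The only proof we know has three layers. Han's inequality reduces the claim to a single server. The single-server claim is~\cite[Theorem~3]{SP}, which treats six regimes. That theorem in turn rests on~\cite{YMA}, and three of its constants are multiples of $2.00884$.

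\paragraph*{File Privacy}
Fang, Liu and Kang~\cite{FLK25,FLK26} studied models in which a user must learn nothing about the files it did not request. In~\cite{FLK26} they bound the entropy left in a cache after decoding, use the demand in which all users ask for the same file, and obtain a gap of $9/2$ for joint file and demand privacy. Their theorems assume file privacy, which RSP-LFR schemes need not satisfy, but their technique is the closest to the one used here.

\subsection{Contributions and Paper Organization}

The proof is built on the following count. A secure signal is independent of the library, so a user that decodes $W_1$ spends a full file of its memory on doing so. All users may demand $W_1$ at once. Hence any $k$ caches reveal at most $k(M-1)$ files' worth of information about the rest of the library. This leads to a lower bound proportional to $\frac{N-M}{N-1}$, a factor that also appears in the achievable load and cancels in the ratio. No comparison with the unsecured problem is needed.

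The contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem~2]{RSP} in full from the basic properties of entropy. For $N\geq K$ or $M\geq 2$, the gap obtained is at most $K$ and smaller than $4$. The proof needs neither Han's inequality nor any symmetrization over users and files.
\item We verify the PDA based scheme of~\cite{RSP} in a matrix notation in which security and both privacy conditions follow from one bijection. The scheme itself is unchanged.
\item By a separate short argument that uses user-side privacy, we bound the gap by $6.5$ for $N<K$ and $1\leq M<2$, the regime left open in~\cite[Remark~6]{RSP}.
\end{enumerate}
The other results of~\cite{RSP}, on optimality among PDAs and on less constrained systems, are not treated.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:toy} recalls PDAs and illustrates the converse. The results are stated in Section~\ref{sec:main}. Sections~\ref{sec:scheme} and~\ref{sec:gap} contain the whole proof of the main theorem, and Section~\ref{sec:small} handles the remaining regime. Sections~\ref{sec:num} and~\ref{sec:concl} give a numerical illustration and closing comments.

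\subsection{Notation Convention}
We write $[m:n]=\{m,\ldots,n\}$, $[n]=[1:n]$ and $x^+=\max\{x,0\}$, and we set $1/0=\infty$. The tuple $(X_i:i\in\mathcal A)$ is written $X_{\mathcal A}$, and $X_{[0]}$ is empty. Entropy is denoted by $\Ent$ and is measured in symbols of the finite field $\mathbb F_q$.

\section{System Model}\label{sec:model}

An $(N,K,L,H)$ system~\cite{RSP} has $N\geq2$ files, $K\geq1$ users and $H\geq L$ servers. The files $W_1,\ldots,W_N$ are uniform over $\mathbb F_q^B$. We regard each file as a $\frac BL\times L$ matrix whose columns are its subfiles. The given MDS code has a generator matrix with columns $\sd g_1,\ldots,\sd g_H\in\mathbb F_q^L$, any $L$ of which are linearly independent. Server $h$ holds $\overline W_{n,h}=W_n\sd g_h$ for all $n\in[N]$. For $\sd a\in\mathbb F_q^N$, let $W_{\sd a}=\sum_n a_nW_n$.

\paragraph*{Placement Phase}
The servers have common randomness $V$, and user $k$ has private randomness $P_k$. Its cache $Z_k$ is a function of $(P_k,V,W_{[N]})$ with $\lfloor MB\rfloor$ symbols.

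\paragraph*{Delivery Phase}
User $k$ wants $W_{\sd d_k}$, where the demand $\sd d_k$ takes every value in $\mathbb F_q^N$ with positive probability. The files, the demands, $P_1,\ldots,P_K$ and $V$ are mutually independent. User $k$ sends server $h$ a query $Q_{k,h}$, which is a function of $(\sd d_k,Z_k)$. Server $h$ broadcasts a function $X_h$ of $(V,Q_{[K],h},\overline W_{[N],h})$ with $\lfloor R_hB\rfloor$ symbols. The load is $R=\sum_hR_h$.

For all $k\in[K]$, all $\mathcal L\subseteq[H]$ of size $L$, and all nonempty $\mathcal S\subseteq[K]$, the requirements are
\begin{subequations}\label{eq:cond}
\begin{align}
&\text{[Robust Correctness]}&&\Ent(W_{\sd d_k}\mid X_{\mathcal L},\sd d_k,Z_k)=0,\label{eq:corr}\\
&\text{[Security]}&&I(W_{[N]};X_{[H]})=0,\label{eq:sec}\\
&\text{[User-side Privacy]}&&I(\sd d_{[K]\setminus\mathcal S};Z_{\mathcal S},X_{[H]},\sd d_{\mathcal S}\mid W_{[N]})=0,\label{eq:upriv}\\
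&\text{[Server-side Privacy]}&&I(\sd d_{[K]};Q_{[K],[H]},\overline W_{[N],[H]},V)=0.\label{eq:spriv}
\end{align}
\end{subequations}

\paragraph*{Objective}
A pair $(M,R)$ with $M\in[1,N]$ is achievable if, for every $\epsilon>0$, some scheme satisfies~\eqref{eq:cond} with memory size below $M+\epsilon$ and load below $R+\epsilon$.\footnote{As in the performance analysis of~\cite[Section~V]{RSP}, the file length may grow as $\epsilon\to0$, so that coefficient vectors have negligible cost. The lower bounds below hold for every file length.} The infimum of such $R$ is $R^*(M)$. The subpacketization of a scheme is the number of packets into which it cuts a file.

\section{PDAs and A Toy Example}\label{sec:toy}

\subsection{Placement Delivery Array}

\begin{definition}[PDA~\cite{PDA}]
A $(K,F,Z,S)$ PDA is an $F\times K$ array $[a_{i,k}]$ over $\{*\}\cup[S]$ such that every column has $Z$ stars, every $s\in[S]$ occurs, and $a_{i,v}=a_{u,k}=*$ whenever distinct positions $(i,k)$ and $(u,v)$ carry the same $s\in[S]$.
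\end{definition}

For $t\in[0:K]$, the MAN-PDA has a row for each $t$-subset $\mathcal T\subseteq[K]$. Its entry at $(\mathcal T,k)$ is a star if $k\in\mathcal T$, and is otherwise the label $\mathcal T\cup\{k\}$. A label $\mathcal J$ occupies the positions $(\mathcal J\setminus\{k\},k)$ with $k\in\mathcal J$, and row $\mathcal J\setminus\{k\}$ has stars in all other columns of $\mathcal J$. After numbering the labels, we therefore have a PDA with
\begin{equation}\label{eq:manpda}
F=\binom Kt,\qquad \frac ZF=\frac tK,\qquad \frac SF=\frac{K-t}{t+1}.
\end{equation}

\subsection{A Toy Example of the Converse}

Take $(N,K,L,H)=(4,3,2,3)$ and $M=\frac32$. By the count in Section~\ref{sec:intro}, the files $W_2,W_3,W_4$ keep joint entropy at least $\frac52B$ given $(Z_1,W_1)$, and at least $2B$ given $(Z_1,Z_2,W_1)$. So one of them, say $W_2$, has $\Ent(W_2\mid Z_1,W_1)\geq\frac56B$. Revealing $W_2$ removes at most $B$, so some file $W_n$ has $\Ent(W_n\mid Z_1,Z_2,W_1,W_2)\geq\frac13B$.

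Let users $1$ and $2$ demand $W_2$ and $W_n$. As Section~\ref{sec:gap} shows, any two servers must then supply both missing amounts. Thus $\frac23R\geq\frac56+\frac13$, that is, $R\geq\frac74$. The scheme below attains $R=3$.

\section{Main Results}\label{sec:main}

\subsection{PDA based RSP-LFR Schemes}

The first statement is~\cite[Theorem~1]{RSP} together with memory sharing. It is proved in Section~\ref{sec:scheme}.

\begin{theorem}\label{thm:pda}
In an $(N,K,L,H)$ system, every $(K,F,Z,S)$ PDA gives the achievable pair $\big(1+\frac ZF(N-1),\frac HL\cdot\frac SF\big)$, with subpacketization $LF$. Convex combinations of such pairs are also achievable.
\end{theorem}

\subsection{Order Optimality of the MAN-PDA}

The next statement is the main theorem. It is proved in Section~\ref{sec:gap}.

\begin{theorem}\label{thm:main}
In an $(N,K,L,H)$ system, the pairs
\begin{equation}\label{eq:points}
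(M_t,R_t)=\Big(1+\frac{t(N-1)}K,\ \frac HL\cdot\frac{K-t}{t+1}\Big),\qquad t\in[0:K],
\end{equation}
are achievable with subpacketization $L\binom Kt$, and their lower convex envelope $R(M)$ is achievable. For every $M\in[1,N)$,
\begin{enumerate}
\item $R(M)/R^*(M)\leq K$;
\item $R(M)/R^*(M)<4$, provided that $N\geq K$ or $M\geq2$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with~\cite{RSP}]
Theorem~\ref{thm:main} implies each case of~\cite[Theorem~2]{RSP}, as the following bounds on the gap show.
\begin{center}
\begin{tabular}{lcc}
\toprule
Regime & \cite[Theorem~2]{RSP} & Theorem~\ref{thm:main}\\
\midrule
$K=1$ & $1$ & $1$\\
$N=K=2$ & $2$ & $2$\\
$N=K\geq3$ & $6.02652$ & $<4$\\
$N=K+1$ & $5.0221$ & $<4$\\
$N\geq K+2$ & $4.01768$ & $<4$\\
$N<K$, $M\geq2$ & $<8$ & $<4$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\subsection{The Small Memory Regime}

The last statement is proved in Section~\ref{sec:small} and is not needed for Theorem~\ref{thm:main}.

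\begin{theorem}\label{thm:small}
In every $(N,K,L,H)$ system under the conditions~\eqref{eq:cond}, we have $R^*(1)=R(1)=HK/L$, and $R(M)/R^*(M)<6.5$ for all $M\in[1,N)$.
\end{theorem}

\begin{remark}[Scope of Theorem~\ref{thm:small}]
The unbounded ratio noted in~\cite[Remark~6]{RSP} is thus due to the converse used there and not to the scheme. Our proof of Theorem~\ref{thm:small} uses~\eqref{eq:upriv}, so we make no claim about the same regime in the security-only model of~\cite{STC}.
\end{remark}

\section{Proof of Theorem~\ref{thm:pda}}\label{sec:scheme}

The construction is the key superposition scheme of~\cite{RSP,SP}. Cut each matrix $W_n$ horizontally into $F$ blocks $W_{n,1},\ldots,W_{n,F}$ of size $\frac B{LF}\times L$. The $LF$ columns of these blocks are the packets. Write $W_{\sd a,i}=\sum_na_nW_{n,i}$.

\paragraph*{Placement Phase}
Let $V=V_{[S]}$ consist of independent uniform blocks, and let $P_k=\sd p_k$ be uniform over $\mathbb F_q^N$. User $k$ stores $\sd p_k$. For each $i\in[F]$, it also stores all of $W_{1,i},\ldots,W_{N,i}$ if $a_{i,k}=*$, and the single block $W_{\sd p_k,i}+V_{a_{i,k}}$ otherwise.

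\paragraph*{Delivery Phase}
Every query of user $k$ equals $\sd q_k=\sd d_k+\sd p_k$. Define
\begin{equation}\label{eq:Y}
Y_s=V_s+\sum_{(u,v):\,a_{u,v}=s}W_{\sd q_v,u},\qquad s\in[S].
\end{equation}
Server $h$ sends $X_h=(\sd q_{[K]},Y_1\sd g_h,\ldots,Y_S\sd g_h)$. By linearity, it can compute this from $V$, the queries and the stored products $W_n\sd g_h$.

\paragraph*{Robust Correctness}
Any $L$ of the vectors $\sd g_h$ form a basis, so any $L$ signals determine $Y_{[S]}$. If $a_{i,k}=*$, user $k$ computes $W_{\sd d_k,i}$ from its cache. If $a_{i,k}=s$, every other position $(u,v)$ in~\eqref{eq:Y} has $a_{u,k}=*$, so the user can remove those terms and obtain $V_s+W_{\sd q_k,i}$. Subtracting the cached block $V_s+W_{\sd p_k,i}$ leaves $W_{\sd d_k,i}$.

\paragraph*{Security and Privacy}
Let $T=(\sd q_{[K]},Y_{[S]})$. For fixed files and demands, the map $(\sd p_{[K]},V)\mapsto T$ is a bijection, so $T$ is uniform. Hence $T,W_{[N]},\sd d_1,\ldots,\sd d_K$ are mutually independent. Now $X_{[H]}$ is a function of $T$, which gives~\eqref{eq:sec}. The queries, the stored data and, by~\eqref{eq:Y}, the keys $V$ are functions of $(T,W_{[N]})$, which gives~\eqref{eq:spriv}. Finally, $Z_{\mathcal S}$ is a function of $(T,W_{[N]},\sd d_{\mathcal S})$, which gives~\eqref{eq:upriv}.

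\paragraph*{Performance}
A cache holds $(ZN+F-Z)\frac BF+N$ symbols and a server sends $\frac{SB}{LF}+KN$ symbols. Letting $B\to\infty$ gives the stated pair. For a convex combination, split the rows of the file matrices in proportions tending to the given weights, and run one PDA with fresh keys on each part. Decoding is done part by part, and the bijection holds for all parts jointly.\hfill$\blacksquare$

\section{MAN-PDA and Its Optimality (Proof of Theorem~\ref{thm:main})}\label{sec:gap}

Achievability and subpacketization follow from Theorem~\ref{thm:pda} and~\eqref{eq:manpda}. It remains to bound the gap.

\subsection{A Lower Bound on the Load}\label{subsec:lower}

Fix a scheme with memory size at most $M$ and load at most $R$, and put $\rho=LR/H$. By the \emph{signal} for a fixed value of the demands we mean the joint output $X$ of the $L$ servers with the smallest loads. Then $\Ent(X)\leq\rho B$, and $(X,Z_k)$ determines what user $k$ demands.

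Fixing the demands does not change the law of $(W_{[N]},Z_{[K]})$. By~\eqref{eq:spriv}, it does not change the law of $(W_{[N]},X)$ either, because this pair is a function of $(Q_{[K],[H]},\overline W_{[N],[H]},V)$. By~\eqref{eq:sec}, each signal is therefore independent of $W_{[N]}$.

Let $X^\circ$ be the signal when all users demand $W_1$. For a single cache, the first inequality below appears, in the file-private model, in~\cite[Lemma~2]{FLK26}.

\begin{lemma}\label{lem:count}
For every $k\in[0:K]$,
\begin{align}
\Ent(Z_{[k]}\mid X^\circ,W_1)&\leq k(M-1)B,\label{eq:resid}\\
\Ent(W_{[N]}\mid Z_{[k]},X^\circ,W_1)&\geq\big(N-1-k(M-1)\big)B.\label{eq:count}
\end{align}
\end{lemma}
\begin{IEEEproof}
The file $W_1$ is a function of $(Z_j,X^\circ)$ and is independent of $X^\circ$. Hence
\[
\Ent(Z_j\mid X^\circ,W_1)=\Ent(Z_j\mid X^\circ)-\Ent(W_1\mid X^\circ)\leq(M-1)B.
\]
Summing over $j\in[k]$ gives~\eqref{eq:resid}. Moreover, $\Ent(W_{[N]}\mid X^\circ,W_1)=(N-1)B$, and further conditioning on $Z_{[k]}$ lowers this by at most the left side of~\eqref{eq:resid}.
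\end{IEEEproof}

We feed this count into the telescoping argument of~\cite[Lemma~7]{WBW} and~\cite[Lemma~2]{YMA}, choosing the demands one at a time.

\begin{lemma}\label{lem:lower}
$\displaystyle\rho\geq\frac1{N-1}\sum_{k=1}^K(N-kM)^+$.
\end{lemma}
\begin{IEEEproof}
We choose $n_1,\ldots,n_K\in[2:N]$ in turn, with repetitions allowed, and write $U_k=(W_1,W_{n_1},\ldots,W_{n_k})$, so that $U_0=W_1$. Since $U_{k-1}$ contains at most $k-1$ files besides $W_1$, inequality~\eqref{eq:count} gives
\begin{align*}
\sum_{n=2}^N\Ent(W_n\mid Z_{[k]},U_{k-1})&\geq\Ent(W_{[N]}\mid Z_{[k]},U_{k-1})\\
&\geq\Ent(W_{[N]}\mid Z_{[k]},W_1)-(k-1)B\ \geq\ (N-kM)B.
\end{align*}
Let $n_k$ index a largest term on the left. That term is at least $(N-kM)^+B/(N-1)$.

Now let $X$ be the signal when each user $k$ demands $W_{n_k}$. Since $(X,Z_k)$ determines $W_{n_k}$,
\begin{align*}
\Ent(X\mid Z_{[k-1]},U_{k-1})&\geq\Ent(X\mid Z_{[k]},U_{k-1})\\
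&=\Ent(W_{n_k}\mid Z_{[k]},U_{k-1})+\Ent(X\mid Z_{[k]},U_k).
\end{align*}
Summing over $k\in[K]$ and using $\Ent(X\mid U_0)\leq\rho B$ proves the lemma.
\end{IEEEproof}

The bound is continuous in $M$, so it also holds with $\frac LHR^*(M)$ in place of $\rho$.

\subsection{Gap Results}

Fix $M\in[1,N)$, and put
\[
\mu=\frac{M-1}{N-1},\qquad r=\frac LHR(M),\qquad r^*=\frac LHR^*(M).
\]

\paragraph*{Upper Bound on $r$}
As in decentralized caching~\cite{MANdec,STC}, we average the points~\eqref{eq:points} with the binomial weights $\lambda_t=\binom Kt\mu^t(1-\mu)^{K-t}$. Since $\sum_t\lambda_tM_t=M$, we have $r\leq\sum_t\lambda_t\frac{K-t}{t+1}$. This sum is at most $\sum_t\lambda_t(K-t)=K(1-\mu)$, and for $\mu>0$ it equals $\frac{1-\mu}\mu\sum_{t<K}\lambda_{t+1}$. Thus
\begin{equation}\label{eq:upper}
r\leq(1-\mu)\min\{K,1/\mu\}.
\end{equation}

\paragraph*{Lower Bound on $r^*$}
For every real $x\geq1$,
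\begin{equation}\label{eq:series}
\sum_{k=1}^K(x-k)^+\geq\frac{x-1}2\min\{K,x\}.
\end{equation}
Indeed, if $K\leq x$, the sum is $\frac K2\big((x-1)+(x-K)\big)$. Otherwise, with $s=\lfloor x\rfloor$, it is $sx-\frac12s(s+1)=\frac12\big(x(x-1)+(x-s)(s+1-x)\big)$, an identity also used in~\cite[eq.~(24)]{YMA}. Lemma~\ref{lem:lower} and~\eqref{eq:series} with $x=N/M$ give
\begin{equation}\label{eq:lower}
r^*\geq\frac{1-\mu}2\min\{K,N/M\}.
\end{equation}

\paragraph*{The Ratio}
The term $k=1$ in Lemma~\ref{lem:lower} gives $r^*\geq1-\mu$, so $r/r^*\leq K$ by~\eqref{eq:upper}. This is the first claim.

For the second, divide~\eqref{eq:upper} by~\eqref{eq:lower}. If $K\leq N/M$, then $r/r^*\leq2$. Otherwise,
\begin{equation}\label{eq:ratio}
\frac r{r^*}\leq2\min\Big\{\frac{KM}N,\ \frac{N-1}N\cdot\frac M{M-1}\Big\}.
\end{equation}
If $M\geq2$, the second entry of the minimum is below $2$. If $M<2$ and $N\geq K$, the first entry is below $2$. In all these cases $r/r^*<4$, which completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

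\section{The Small Memory Regime (Proof of Theorem~\ref{thm:small})}\label{sec:small}

Lemma~\ref{lem:lower} has fewer than $N$ nonzero terms, so it is weak when $K$ is much larger than $N$ and $M$ is close to $1$. There we estimate the joint entropy of the caches from both sides. This outline is the one in~\cite[Section~IV-B]{FLK26}, which works with groups of users and file privacy. Here user-side privacy lets us add the users one at a time. We keep the setting of Section~\ref{subsec:lower}, with $M\geq1$ and $\mu=\frac{M-1}{N-1}$.

\begin{lemma}\label{lem:small}
$\displaystyle\rho\geq\sum_{k=1}^K\big(2-M-(k-1)\mu\big)^+$.
\end{lemma}
\begin{IEEEproof}
Fix $k\in[K]$. By~\eqref{eq:count}, some $n\in[2:N]$ satisfies
\[
\Ent(W_n\mid Z_{[k-1]},X^\circ,W_1)\geq\big(1-(k-1)\mu\big)B.
\]
Let $X'$ be the signal when user $k$ demands $W_n$ and all others demand $W_1$. Then $(Z_{[k-1]},X',W_{[N]})$ and $(Z_{[k-1]},X^\circ,W_{[N]})$ have the same law. For $k=1$ this was shown in Section~\ref{subsec:lower}. For $k\geq2$ it holds because~\eqref{eq:upriv} and the independence of demands and files make $\sd d_{[k:K]}$ independent of $(Z_{[k-1]},X_{[H]},\sd d_{[k-1]},W_{[N]})$.

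Since $(Z_k,X')$ determines $W_n$, it follows that
\begin{align*}
\Ent(Z_k\mid Z_{[k-1]},W_1)&\geq\Ent(Z_k\mid Z_{[k-1]},X',W_1)\\
&\geq\Ent(W_n\mid Z_{[k-1]},X',W_1)\ \geq\ \big(1-(k-1)\mu\big)B.
\end{align*}
For any $s\in[0:K]$, the chain rule and~\eqref{eq:resid} now give
\begin{align*}
\sum_{k=1}^s\big(1-(k-1)\mu\big)B&\leq\Ent(Z_{[s]}\mid W_1)\\
&\leq\Ent(X^\circ)+\Ent(Z_{[s]}\mid X^\circ,W_1)\ \leq\ \rho B+s(M-1)B.
\end{align*}
The numbers $2-M-(k-1)\mu$ are nonincreasing in $k\in[K]$. Taking $s$ to be the number of positive ones proves the lemma.
\end{IEEEproof}

By continuity in $M$, the bound holds for $r^*$. At $M=1$ it reads $r^*\geq K$, which is attained by $t=0$ in~\eqref{eq:points}.

For $1<M\leq\frac{13}9$, apply~\eqref{eq:series} with $x=1+(2-M)/\mu$ to obtain
\[
r^*\geq\mu\sum_{k=1}^K(x-k)^+\geq\frac{2-M}2\min\{K,x\}\geq\frac{(2-M)^2}2\min\{K,1/\mu\}.
\]
Together with~\eqref{eq:upper}, this gives $r/r^*\leq2/(2-M)^2\leq\frac{162}{25}<6.5$.

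For $\frac{13}9<M<N$, either $r/r^*\leq2$ or~\eqref{eq:ratio} holds. In both cases $r/r^*<\frac{2M}{M-1}<6.5$.\hfill$\blacksquare$

\section{Numerical Results}\label{sec:num}

As an illustration only, the table below evaluates the bounds at five corner points for $(N,K)=(10,30)$, one of the settings plotted in~\cite{RSP}. Loads are given in units of $H/L$ and rounded to two decimals. Lemma~\ref{lem:small} is the stronger bound near $M=1$, and Lemma~\ref{lem:lower} is the stronger one for larger memory.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$M$ & $1$ & $1.3$ & $1.6$ & $2.5$ & $5.5$\\
\midrule
Achievable load & $30$ & $14.50$ & $9.33$ & $4.17$ & $0.94$\\
Lemma~\ref{lem:lower} & $5$ & $3.73$ & $2.93$ & $1.67$ & $0.50$\\
Lemma~\ref{lem:small} & $30$ & $7.70$ & $1.40$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:concl}

The order optimality theorem of Yan and Tuninetti follows directly once the converse accounts for the file of memory that security takes from each cache. For $N\geq K$ or $M\geq2$, a single lower bound gives a gap that is at most $K$ and smaller than $4$. With user-side privacy, the same count gives a gap smaller than $6.5$ in the remaining regime and the exact load at $M=1$. We have not tried to optimize these constants.

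\end{document}
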